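# On Light-Tailed Surrogates for Ordinal Comparisons of Random Variables

Claude

*Autonomous unpublished manuscript*

***Abstract*—Truncation gives a simulation output a finite moment generating function, but it can change the order of the means. We ask whether another random variable, computed from a random number of samples without knowledge of the distributions, can have a finite moment generating function and always preserve the order. If the designs are processed jointly, it can. For all integrable outputs with distinct means, the rank of each design has an unbiased estimator whose tail is as light as one prescribes, short of boundedness, and whose sample size has a tail arbitrarily close to exponential. If each design is processed separately, no such variable exists for the class of all nonnegative integrable outputs. For classes of nonnegative outputs defined by a moment condition, we characterize the attainable sampling costs up to constant factors. The expected cost can be finite throughout such a class only if the class is already light-tailed.**

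***Index Terms*—Heavy tails, large deviations, ordinal optimization, stochastic simulation, unbiased estimation.**

## I. Introduction

When designs are compared by their sample means, the probability of a wrong choice decays exponentially in the number of samples, provided the outputs have finite moment generating functions [3], [15]. This can fail for heavy-tailed outputs. However, only the order of the means matters for selection. Each output may therefore be replaced by a variable with a lighter tail, as long as the order survives.

Consider $m$ designs with possibly dependent, integrable outputs, labeled for the analysis so that
$$EX_1<EX_2<\cdots<EX_m .$$
Fu and Jin [5] showed that exponential deviation bounds for a sample mean require a finite moment generating function. For nonnegative outputs, they proposed replacing $X_i$ by $X_i\wedge M$, where "$\wedge$" denotes the minimum. This preserves the best design if $M$ is large enough, but how large depends on the unknown distributions. We ask whether there is a light-tailed replacement that *always* preserves the order.

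Let $\xi_1,\xi_2,\ldots$ be i.i.d. observations with law $P$ in a class $\mathcal P$. A *surrogate* is a rule, not depending on $P$, that reads $\xi_1,\ldots,\xi_\tau$ and returns a value $T$. It may use independent random numbers. Its *cost* $\tau\ge1$ is a stopping time, almost surely finite under every $P\in\mathcal P$. The surrogate is *light-tailed* if for each $P$ there is a $\lambda>0$ with $E_Pe^{\lambda|T|}<\infty$. We distinguish two kinds.

- A *joint* surrogate observes copies of $(X_1,\ldots,X_m)$ and returns $(T_1,\ldots,T_m)$. It *preserves order* if $T$ is integrable and $EX_i<EX_l$ implies $ET_i<ET_l$.
- A *separate* surrogate observes copies of one output $X$, and the same rule is applied to every design. It *preserves order* if $T$ is integrable and $E_PX<E_QX$ implies $E_PT<E_QT$ for $P,Q\in\mathcal P$.

Truncation is a light-tailed separate surrogate for nonnegative outputs, with $\tau=1$, but it does not preserve order. If a light-tailed surrogate does preserve order, we can select the design with the smallest average over $n$ independent replications. Chernoff's bound, in the form of [5, Th. 2.1], then gives
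$$P(\text{false selection})\le\sum_{i=2}^m e^{-n\Lambda_i},\qquad \Lambda_i=\sup_{\lambda\ge0}\left(-\log Ee^{\lambda(T_1-T_i)}\right)>0. \tag{1}$$

Earlier results suggest that such surrogates should not exist. Glynn and Juneja [7] showed that a prescribed error probability cannot be guaranteed at finite expected cost over rich classes of unbounded distributions. Kagrecha *et al.* [10] showed that a fixed-budget procedure that is consistent over heavy-tailed distributions cannot converge exponentially when the best design has a regularly varying tail. Jacob and Thiery [9] showed that no nonconstant function of the mean has a nonnegative unbiased estimator over all integrable laws on the line. Exponential bounds are available with side information, such as moment bounds [7] or the known mean of a dominating function [11].

The closest constructive results come from randomized debiasing [12], [14]. In particular, Blanchet *et al.* [2] estimate locally smooth functions of means, which include ranks, without bias. They obtain finite variance and finite expected cost, assuming moments of order greater than three.

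We first show that light-tailed, order-preserving joint surrogates exist whenever the means are finite and distinct. The ranks have unbiased estimators with arbitrarily light tails, and the tail of the cost can be arbitrarily close to exponential (Lemma 2.2 and Theorem 2.1). For heavy-tailed outputs, the limiting cases of a bounded surrogate and of an exponential cost tail are unattainable (Theorem 2.2). We then treat separate surrogates for nonnegative outputs. A bias smaller than any fixed $\varepsilon>0$ can be achieved as cheaply as in the joint case (Theorem 2.1). Preserving the order exactly is as costly as preserving the mean, and we determine that cost on classes defined by a moment condition (Theorem 2.3 and Corollary 2.1).

## II. Main Results

Both of our constructions use the following fact about coin tossing. It gives an estimator of a head probability that is small whenever sampling stops early.

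*Lemma 2.1:* Let $B_1,B_2,\ldots$ be i.i.d. Bernoulli$(p)$, let $S_t=B_1+\cdots+B_t$, and let $b\ge2$ be an integer. Define
$$\sigma=\inf\{t\ge1:\ t=b(S_t+1)\}$$
and, for $t=b(k+1)$, $k=0,1,\ldots$,
$$z(t)=1-\frac{(b-1)(t-k)}{b(t-1)} .$$
Then $0\le z(t)\le 2/b$ and, for every $p\in[0,1]$,
$$P(B_1=1,\ \sigma=t)=z(t)\,P(\sigma=t). \tag{2}$$
If $p\le1/(4b)$, then
$$P(\sigma>t)\le2e^{-t/(3b)}\quad(t=0,1,\ldots),\qquad E\sigma\le7b. \tag{3}$$

*Remark:* This is the path-counting estimator of Girshick *et al.* [6] for a linear boundary. It plays the role of the linear Bernoulli factory of Nacu and Peres [13]. A related count-based stopping rule appears in [16].

*Proof:* The walk $b+bS_t-t$ starts at $b$, has steps at least $-1$, and first reaches zero at time $\sigma$. We use the hitting time theorem [8]: if a walk with i.i.d. integer steps at least $-1$ starts at $a\ge1$, the probability that it first reaches zero at time $t$ is $a/t$ times the probability that it is at zero at time $t$.

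Every string of $t=b(k+1)$ tosses with $\sigma=t$ has $k$ heads, so all such strings are equally likely. By the theorem, there are $\frac bt\binom tk$ of them, and $\frac{b-1}{t-1}\binom{t-1}{k}$ begin with a tail. The ratio of the second count to the first is $1-z(t)$, which proves (2) and $z(t)\ge0$. Since $k\le t/b$, we have $1-z(t)\ge(1-1/b)^2\ge1-2/b$.

If $\sigma>t$, then $S_t>t/b-1$. Hence, for $p\le1/(4b)$,
$$P(\sigma>t)\le2^{1-t/b}E2^{S_t}\le2\exp\left(pt-\frac{t\log2}{b}\right)\le2e^{-t/(3b)}.$$
Summing over $t$ gives $E\sigma\le2(3b+1)\le7b$. ■

The next result turns a consistent estimator of an integer into a light-tailed unbiased one. No rate of consistency is needed. Throughout, $\psi,\omega:[0,\infty)\to[0,\infty)$ are arbitrary nondecreasing functions with $\omega(t)/t\to0$ as $t\to\infty$.

*Lemma 2.2:* Let $\theta:\mathcal P\to\{0,1,2,\ldots\}$. Suppose there are nonnegative integer-valued statistics $\hat\theta_k=\hat\theta_k(\xi_1,\ldots,\xi_k)$ with $P(\hat\theta_k=\theta(P))\to1$ for every $P\in\mathcal P$. Then there is a surrogate such that, for every $P\in\mathcal P$,
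$$E_PT=\theta(P),\qquad E_P\psi(|T|)<\infty,\qquad E_Pe^{\omega(\tau)}<\infty .$$

*Remark:* We estimate one randomly chosen term of a telescoping series, as in [14]. The light tail comes from the way each term is estimated.

*Proof:* We may assume $\psi(t)\ge t$. Lemma 2.1 is used with $b=8$.

*Step 1: Runs.* For odd $r$, a *run* of order $r$ on a $p$-coin consists of $r$ independent toss sequences. Let $\sigma_1,\ldots,\sigma_r$ be their stopping times, and let $\rho=\sum_i\sigma_i\le\infty$. Let $V$ indicate that a majority of the $r$ first tosses are heads, and write $f_r(p)=EV$. Note that $f_r(1-p)=1-f_r(p)$.

By (2), given finite $\sigma_1,\ldots,\sigma_r$, the first tosses are independent with head probabilities $z(\sigma_i)\le1/4$. Thus, on $\{\rho<\infty\}$, the variable
$$A=E[V\mid\sigma_1,\ldots,\sigma_r]$$
can be computed without knowing $p$. Hoeffding's inequality gives $A\le e^{-r/8}$, and also $f_r(p)\le e^{-r/8}$ for $p\le1/4$. Call the run *fast* if $p\le1/32$. By (3), a fast run has $E\rho\le56r$.

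*Step 2: Races.* Take two independent runs of orders $r$ and $r'$, marking quantities of the second with primes. For an integer cutoff $R\ge1$, define
$$W=\begin{cases}AV', & \rho\le\rho'\wedge R,\\ VA', & \rho'<\rho,\ \rho'\le R,\\ VV', & \rho\wedge\rho'>R.\end{cases}$$
Conditioning on $\sigma_1,\ldots,\sigma_r$ and the whole second run shows that $AV'$ and $VV'$ have the same expectation on the first event. The second event is symmetric. Therefore
$$EW=f_r(p)f_{r'}(p'). \tag{4}$$
Moreover, $0\le W\le1$ always, and $W\le e^{-(r\wedge r')/8}$ if $\rho\wedge\rho'\le R$.

To compute $W$, draw all the first tosses. Then advance the two runs alternately, one toss at a time, each run completing its sequences in turn. This takes at most $r+r'+2(\rho\wedge\rho'\wedge R)$ tosses.

*Step 3: The surrogate.* For $j\ge1$, let
$$a_j=\sup_{t\ge1}\frac{(\omega(t)-j/4)^+}{t}.$$
Then $a_j$ decreases to zero. Choose nondecreasing integers $1\le k_j\le j$ with $k_j\to\infty$ and $a_jk_j^2\to0$. Set
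$$r_j=16j+17\quad(j\ge0),\qquad R_j=\lceil j\,r_j\,\psi(j2^j)\rceil\quad(j\ge1).$$
For $j,l\ge1$, let $p_{j,l}=P(\hat\theta_{k_j}\wedge k_j\ge l)$, and put $p_{0,l}=0$. A $p_{j,l}$-coin or its reverse can be tossed using $k_j$ fresh observations. Write $s_{j,l}=f_{r_j}(p_{j,l})$.

Let $W_{j,l}$ be the result of a race with cutoff $R_j$ between a run of order $r_j$ on a $p_{j,l}$-coin and a run of order $r_{j-1}$ on a $(1-p_{j-1,l})$-coin. Define $\tilde W_{j,l}$ with the same cutoff, exchanging $j$ and $j-1$ in the two runs. By (4),
$$E[W_{j,l}-\tilde W_{j,l}]=s_{j,l}(1-s_{j-1,l})-s_{j-1,l}(1-s_{j,l})=s_{j,l}-s_{j-1,l}. \tag{5}$$
The surrogate draws $J$ with $P(J=j)=2^{-j}$, $j\ge1$. It performs $2k_J$ independent races and returns
$$T=2^J\sum_{l=1}^{k_J}\left(W_{J,l}-\tilde W_{J,l}\right).$$
Given $J=j$, the cost is bounded and $|T|\le j2^j$.

*Step 4: Tail and mean.* Fix $P$ and write $\theta=\theta(P)$. By consistency, there is a $j_0$ such that
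$$|p_{i,l}-\mathbf 1(l\le\theta)|\le1/32\qquad\text{for all } i\ge j_0-1,\ l\ge1. \tag{6}$$
Hence every race at a level $j\ge j_0$ contains a fast run. By Markov's inequality, the probability that some race at this level has $\rho\wedge\rho'>R_j$ is at most
$$2k_j\cdot\frac{56r_j}{R_j}\le\frac{112}{\psi(j2^j)}.$$
Outside this event, every race returns at most $e^{-2j}$, so $|T|\le j2^je^{-2j}\le1$. Thus
$$E[\psi(|T|)\mid J=j]\le\psi(1)+112,\qquad j\ge j_0,$$
and $E\psi(|T|)<\infty$. In particular, $T$ is integrable.

Since $s_{j,l}=0$ for $l>k_j$, the differences in (5) telescope, and
$$ET=\lim_{j\to\infty}\sum_{l=1}^{k_j}s_{j,l}.$$
By (6), the sum differs from $\theta$ by at most $k_je^{-r_j/8}$ for large $j$. Hence $ET=\theta$.

*Step 5: Cost.* Let $j\ge j_0$. The fast run in a race has $\rho\ge8r_{j-1}\ge r_j+r_{j-1}$, so the race takes at most $3\rho$ tosses. Given $J=j$, the cost is therefore at most $3k_j$ times a sum of at most $2k_jr_j$ independent variables satisfying (3).

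By (3) and Jensen's inequality, each of these variables satisfies $Ee^{a\sigma}\le e^{C_0a}$ for $0\le a\le1/48$, with an absolute constant $C_0$. Since $\omega(\tau)\le j/4+a_j\tau$, for all large $j$ we have
$$E[e^{\omega(\tau)}\mid J=j]\le\exp\left(j/4+6C_0a_jk_j^2r_j\right)\le e^{j/2}.$$
The series $\sum_j2^{-j}e^{j/2}$ converges, which completes the proof. ■

Ranks are integers, and so are means rounded to a grid, after rescaling. This gives our existence result.

*Theorem 2.1:*

i) There is a joint surrogate such that, for every law of $(X_1,\ldots,X_m)$ with finite, distinct means and every $i$,
$$ET_i=\#\{l:EX_l\le EX_i\},\qquad E\psi(|T_i|)<\infty,\qquad Ee^{\omega(\tau)}<\infty .$$

ii) For each $\varepsilon>0$, there is a separate surrogate such that, for every nonnegative integrable $X$,
$$ET=\varepsilon\lceil EX/\varepsilon\rceil,\qquad E\psi(|T|)<\infty,\qquad Ee^{\omega(\tau)}<\infty .$$

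*Remark:* With $\psi(t)=e^{t^2}$ and $\omega(t)=\sqrt t$, the moment generating function of $T$ is finite everywhere and $\tau$ has all moments. In i), the bound (1) then holds with expected total cost $nE\tau$. In ii), the bias lies in $[0,\varepsilon)$ for every law, whereas the bias of any fixed truncation is unbounded over the same class.

*Proof:*

i) By the law of large numbers, the rank of the $i$th sample mean is a consistent estimator of the rank of $EX_i$. Apply Lemma 2.2 for each $i$, with $\omega(m\,\cdot)$ in place of $\omega$, using fresh observations each time. The resulting costs $\tau_i$ are independent, and $\omega(\sum_i\tau_i)\le\sum_i\omega(m\tau_i)$.

ii) Define
$$Y_k=\frac1k\sum_{j=1}^k(\xi_j\wedge k^{1/4})-k^{-1/8},\qquad\hat\theta_k=\lceil Y_k^+/\varepsilon\rceil .$$
By Chebyshev's inequality, with probability at least $1-k^{-1/4}$,
$$E[X\wedge k^{1/4}]-2k^{-1/8}\le Y_k\le EX.$$
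The left side tends to $EX$, and the ceiling function is left continuous. Hence $\hat\theta_k$ is consistent for $\lceil EX/\varepsilon\rceil$, even when $EX/\varepsilon$ is an integer. Apply Lemma 2.2 with $\psi(\varepsilon\,\cdot)$ and multiply the output by $\varepsilon$. ■

Our negative results use the contamination argument of Bahadur and Savage [1], in the form used in [9]. Suppose $P$ and $Q=(1-\varepsilon)P+\varepsilon P'$ belong to $\mathcal P$. Observations from $Q$ are obtained by replacing each observation from $P$, independently with probability $\varepsilon$, by a draw from $P'$. Run a surrogate on both sequences with the same random numbers. The outputs agree unless one of the observations read under $P$ is replaced, and
$$P(\text{an observation that is read is replaced})\le E_P[1\wedge\varepsilon\tau]. \tag{7}$$

The next result shows that the two tail statements in Theorem 2.1 i) cannot be pushed to their limits.

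*Theorem 2.2:* Consider a joint surrogate that preserves order and has finite expected cost under every law with finite, distinct means. Fix such a law $P$ and designs with $EX_i<EX_l$. Let $Y=X_i-X_l$ and $D=T_i-T_l$.

i) If $D$ is bounded under $P$, then $Y$ is bounded above.

ii) If $|D|$ and $\tau$ both have finite moment generating functions near zero under $P$, then $E_Pe^{\lambda Y}<\infty$ for some $\lambda>0$.

*Remark:* For independent lognormal designs, both conclusions are false. In that case the surrogate cannot be bounded, and if it is light-tailed, its cost cannot have an exponential tail. Part ii) extends the necessity statement of [5, Lemma 2.1] from sample means to these surrogates.

*Proof:* Both claims are trivial if $Y$ is bounded above, so suppose it is not. Let $\mu=-E_PY>0$. For $x>2\mu$, define
$$Q=(1-\varepsilon)P+\varepsilon P(\,\cdot\mid Y>x),$$
where $\varepsilon\in[\mu/x,2\mu/x]$ is chosen so that the means under $Q$ are distinct. This excludes only finitely many values. Then $E_QY>0$, so
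$$E_QD>0>E_PD. \tag{8}$$

i) Since $Q\ll P$ and $\tau$ is finite under $Q$, a bound on $|D|$ under $P$ also holds under $Q$. By (7), $E_QD\to E_PD$ as $x\to\infty$, contradicting (8).

ii) For small $c>0$, the variable $D+c\tau$ has negative mean and a finite moment generating function near zero. Hence there are $\lambda,a>0$, not depending on $x$, with $E_Pe^{\lambda D+a\tau}\le1$.

Let $L=\prod_{j\le\tau}(dQ/dP)(\xi_j)$ and $\kappa=E_Q\log(dQ/dP)$. The function $\log(dQ/dP)$ is bounded and $E_Q\tau<\infty$. By Jensen's inequality and Wald's identity,
$$1\ge E_Q\left[e^{\lambda D+a\tau}/L\right]\ge\exp\left(\lambda E_QD+(a-\kappa)E_Q\tau\right).$$
With (8), this gives $\kappa>a$. Convexity of relative entropy gives $\kappa\le-\varepsilon\log P(Y>x)$. Therefore $P(Y>x)\le e^{-ax/(2\mu)}$ for all $x>2\mu$. ■

We now ask whether $\varepsilon$ can be removed from Theorem 2.1 ii). Let $w$ be a finite nondecreasing function on $[0,\infty)$ with $w(x)\ge1+x$. Let $\mathcal P_w$ be the class of all laws on $[0,\infty)$ with $Ew(X)<\infty$; no bound on this moment is assumed.

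Since the expected cost may be infinite, we measure a positive integer-valued random variable $N$ by its truncated mean
$$G(t)=E[N\wedge t],\qquad t\ge1 .$$
Note that $1\le G(t)\le t$ and $G(t)/t\to0$. Call $N$ *adequate* for $w$ if there is a finite $C>0$ such that
$$x\le C\,G(w(x))\log\frac{e\,w(x)}{G(w(x))}\qquad\text{for all }x\ge0. \tag{9}$$
The factor multiplying $C$ is at least one, so only large $x$ matter.

*Theorem 2.3:*

i) If $N$ is adequate for $w$, there is a light-tailed separate surrogate on $\mathcal P_w$ such that, for every $P\in\mathcal P_w$,
$$T\ge0,\qquad E_PT=E_PX,\qquad E_P[\tau\wedge t]=O(G(t))\quad(t\to\infty).$$

ii) Conversely, the cost of every light-tailed, order-preserving separate surrogate on $\mathcal P_w$ is adequate for $w$ under at least one $P\in\mathcal P_w$.

*Remark:* Part ii) assumes no uniformity in $P$. The uniformity we need comes from Baire's theorem; see [4] for topological arguments in consistent testing.

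*Proof:*

i) We divide $x$ among the possible values $n$ of $N$. Let $u(n)=P(N\ge n)$. Then $P(u(N)<s)\le s$ for $s>0$, and consequently $E[u(N)^{-1/2}]\le2$. For $t\ge1$, define
$$c_n(t)=(n\wedge t)\,\mathbf 1(2t\,u(n)\ge1),\qquad H(t)=Ec_N(t).$$
Then $H(t)\ge G(t)-1/2\ge G(t)/2$. Set
$$h_n(x)=\frac{x\,c_n(w(x))}{H(w(x))},$$
so that $Eh_N(x)=x$. Since $G(t)\ge(n\wedge t)u(n)$, condition (9) gives
$$h_n(x)\le2C\,c_n(w(x))\left(\log\frac e{u(n)}+\log^+\frac{w(x)}n\right).$$
Truncate $h_n$ at $M_n=2Cn\log(e/u(n))$. Considering $w(x)\le n$ and $w(x)>n$ separately, we obtain
$$h_n(x)\wedge M_n\le M_n\frac{w(x)}n\,\mathbf 1(2w(x)u(n)\ge1), \tag{10}$$
$$(h_n(x)-M_n)^+\le2Cn\log^+\frac{w(x)}n. \tag{11}$$

The surrogate first draws $N=n$. From each observation $X$, it makes a toss that is a head with conditional probability $(h_n(X)\wedge M_n)/M_n$. Let $p_n$ be the resulting head probability. Put $\lambda=1/(4C)$ and $R_n=\lceil6n\lambda M_n\rceil$. Apply Lemma 2.1 with $b=2n$, stop after $\sigma\wedge R_n$ tosses, and let
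$$Z=z(\sigma)\mathbf 1(\sigma\le R_n)+B_1\mathbf 1(\sigma>R_n).$$
By (2), $EZ=p_n$. With $n$ further observations $\xi_1',\ldots,\xi_n'$, return
$$T=M_nZ+\frac1n\sum_{j=1}^n(h_n(\xi_j')-M_n)^+. \tag{12}$$
Then $E[T\mid N=n]=Eh_n(X)$, and Tonelli's theorem gives $ET=EX$.

Fix $P\in\mathcal P_w$. By (10),
$$np_n\le E[w(X)\mathbf 1(2w(X)u(n)\ge1)].$$
Thus $p_n\le1/(8n)$ for all but finitely many possible values of $N$. For such $n$, we have $z(\sigma)\le1/n$, and (3) gives
$$E[e^{\lambda M_nZ}\mid N=n]\le\left(\frac e{u(n)}\right)^{1/2}+2e^{\lambda M_n-R_n/(6n)}\le\left(\frac e{u(n)}\right)^{1/2}+2 .$$
For the remaining $n$, the variable $M_nZ$ is bounded.

Given $N=n$, the second term of (12) is independent of the first. By (11), its moment generating function at $\lambda$ is at most
$$(1+Ew(X)/n)^n\le e^{Ew(X)}.$$
Averaging over $N$ shows that $Ee^{\lambda T}<\infty$.

Finally, (3) gives $E[\tau\mid N=n]\le15n$ apart from finitely many $n$, for which the cost is bounded. Hence $E[\tau\wedge t]\le15G(t)+O(1)$.

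ii) Write $v(P)=E_PT$. The space $\mathcal P_w$ is complete under the metric $d(P,Q)=\int w\,d|P-Q|$. It is the union of the sets
$$\mathcal C_K=\{P:E_Pe^{|T|/K}\le K\},\qquad K=1,2,\ldots.$$
These sets are closed, because
$$E_Pe^{|T|/K}=\sup_nE_P\left[(e^{|T|/K}\wedge n)\mathbf 1(\tau\le n)\right]$$
and each term on the right is continuous in $P$. By Baire's theorem, some $\mathcal C_K$ contains a ball with center $P_0$ and radius $2\delta>0$.

Let $\varphi(q)=q\log(e/q)$, which increases on $(0,1]$ and tends to zero as $q\to0$. Under a law in $\mathcal C_K$, Jensen's inequality bounds the expectation of $|T|$ on any event of probability $q$ by
$$Kq\log(K/q)\le K^2\varphi(q).$$
Hence, if $P$ and $Q=(1-\varepsilon)P+\varepsilon P'$ both lie in $\mathcal C_K$, the coupling (7) gives
$$|v(Q)-v(P)|\le2K^2\varphi\left(E_P[1\wedge\varepsilon\tau]\right). \tag{13}$$

We next find a law at which $v$ grows at least linearly with the mean. Let $P_1$ be the point mass at $E_{P_0}X+1$, and let $P_s=(1-s)P_0+sP_1$. Thus $P_s$ has mean $E_{P_0}X+s$. Choose $s_0\in(0,1)$ with $d(P_s,P_0)<\delta$ for $s\le s_0$.

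The function $g(s)=v(P_s)$ is strictly increasing, because the surrogate preserves order. It is continuous on $[0,s_0]$ by (13), applied with $P=P_s$ and with $P'=P_0$ or $P'=P_1$. Let $c=(g(s_0)-g(0))/(2s_0)>0$, and let $s^*$ minimize $g(s)-cs$ over $[0,s_0]$. Then $s^*<s_0$ and
$$g(s^*+h)\ge g(s^*)+ch,\qquad0\le h\le s_0-s^*. \tag{14}$$

Take $P=P_{s^*}$, with mean $\mu$. Fix $\eta\in(0,s_0-s^*)$ such that $\eta(1+E_Pw(X))<\delta$. For $x>2\mu$, let $Q$ be obtained by mixing $P$ with the point mass at $x$, with weight $\varepsilon=\eta/w(x)$ on the latter. Then $d(P,Q)<\delta$, so $Q\in\mathcal C_K$.

The mean of $Q$ exceeds $\mu$ by more than $h=\eta x/(2w(x))$, and $h\le s_0-s^*$. Since the surrogate preserves order, $v(Q)>g(s^*+h)$. Combining (13) and (14), and using $\eta\le1$, we get
$$\frac{c\,\eta\,x}{2w(x)}\le2K^2\varphi\left(\frac{E_P[\tau\wedge w(x)]}{w(x)}\right),\qquad x>2\mu.$$
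This is (9) for the law of $\tau$ under $P$. ■

*Corollary 2.1:* Consider light-tailed, order-preserving separate surrogates on $\mathcal P_w$.

i) For $w(x)=1+x$, i.e., for all nonnegative integrable outputs, none exists.

ii) One with finite expected cost under every law in $\mathcal P_w$ exists if and only if $\liminf_{x\to\infty}x^{-1}\log w(x)>0$.

iii) Suppose $w$ is continuous and strictly increasing, and $w^{-1}(t)\le t^{1-\beta}$ for some $\beta>0$ and all large $t$. Then $N$ is adequate if and only if
$$\liminf_{t\to\infty}\frac{G(t)\log t}{w^{-1}(t)}>0.$$

*Proof:* For $w(x)=1+x$, condition (9) contradicts $G(t)/t\to0$, which proves i).

Since $G\ge1$, condition (9) implies $x\le CG(w(x))\log(ew(x))$. This gives the necessity in ii), where $G$ is bounded, and in iii). For the sufficiency in ii), take $T=X$.

For the sufficiency in iii), suppose $G(t)\ge y=c\,w^{-1}(t)/\log t$ for large $t$. Eventually $y\le t^{1-\beta}$. Because $\varphi$ is increasing,
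$$G(t)\log(et/G(t))\ge y\log(et/y)\ge c\beta\,w^{-1}(t).$$
This is (9). ■

The table gives three examples. Each listed order is attained under every law in the class, up to a constant depending on the law. To see this, take $P(N\ge n)$ asymptotic to the derivative of the listed function. Conversely, every light-tailed, order-preserving separate surrogate has at least this order under some law in the class.

| Tail type | $w(x)$ | Best order of $E[\tau\wedge t]$ |
|---|---|---|
| Pareto | $(1+x)^p$, $p>1$ | $t^{1/p}/\log t$ |
| Lognormal | $(1+x)e^{a\log^2(1+x)}$, $a>0$ | $e^{\sqrt{(\log t)/a}}/\log t$ |
| Weibull | $(1+x)e^{x^\gamma}$, $0<\gamma<1$ | $(\log t)^{1/\gamma-1}$ |

These results suggest two ways to proceed. If a difference of $\varepsilon$ between nonnegative designs is immaterial, each design can be simulated on its own with the surrogate of Theorem 2.1 ii). If the exact order is wanted, the designs can be simulated together with the surrogate of Theorem 2.1 i). On the heavy-tailed classes above, insisting on both separate simulation and the exact order makes the expected cost infinite for some law.

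Neither procedure needs a truncation constant adapted to the distributions. Neither conflicts with [7] or [10], because the budget is random and the exponents in (1) depend on the unknown law. In particular, (1) does not tell the user which $n$ achieves a prescribed confidence level. The constants in our constructions were chosen to keep the proofs short, and we do not claim that the resulting exponents are optimal.

## References

[1] R. R. Bahadur and L. J. Savage, "The nonexistence of certain statistical procedures in nonparametric problems," *Ann. Math. Statist.*, vol. 27, pp. 1115–1122, 1956.

[2] J. H. Blanchet, P. W. Glynn, and Y. Pei, "Unbiased multilevel Monte Carlo: Stochastic optimization, steady-state simulation, quantiles, and other applications," arXiv:1904.09929, 2019.

[3] L. Dai, "Convergence properties of ordinal comparison in the simulation of discrete event dynamic systems," *J. Optim. Theory Appl.*, vol. 91, pp. 363–388, 1996.

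[4] A. Dembo and Y. Peres, "A topological criterion for hypothesis testing," *Ann. Statist.*, vol. 22, pp. 106–117, 1994.

[5] M. C. Fu and X. Jin, "On the convergence rate of ordinal comparisons of random variables," *IEEE Trans. Automat. Contr.*, vol. 46, pp. 1950–1954, 2001.

[6] M. A. Girshick, F. Mosteller, and L. J. Savage, "Unbiased estimates for certain binomial sampling problems with applications," *Ann. Math. Statist.*, vol. 17, pp. 13–23, 1946.

[7] P. Glynn and S. Juneja, "Selecting the best system and multi-armed bandits," arXiv:1507.04564, 2018.

[8] R. van der Hofstad and M. Keane, "An elementary proof of the hitting time theorem," *Amer. Math. Monthly*, vol. 115, pp. 753–756, 2008.

[9] P. E. Jacob and A. H. Thiery, "On nonnegative unbiased estimators," *Ann. Statist.*, vol. 43, pp. 769–784, 2015.

[10] A. Kagrecha, J. Nair, and K. Jagannathan, "Statistically robust, risk-averse best arm identification in multi-armed bandits," *IEEE Trans. Inform. Theory*, vol. 68, 2022; arXiv:2008.13629.

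[11] I. Kontoyiannis and S. P. Meyn, "Computable exponential bounds for screened estimation and simulation," *Ann. Appl. Probab.*, vol. 18, pp. 1491–1518, 2008.

[12] D. McLeish, "A general method for debiasing a Monte Carlo estimator," *Monte Carlo Methods Appl.*, vol. 17, pp. 301–315, 2011.

[13] Ş. Nacu and Y. Peres, "Fast simulation of new coins from old," *Ann. Appl. Probab.*, vol. 15, pp. 93–115, 2005.

[14] C.-H. Rhee and P. W. Glynn, "Unbiased estimation with square root convergence for SDE models," *Oper. Res.*, vol. 63, pp. 1026–1043, 2015.

[15] X. Xie, "Dynamics and convergence rate of ordinal comparison of stochastic discrete-event systems," *IEEE Trans. Automat. Contr.*, vol. 42, pp. 586–590, 1997.

[16] "The dimension-free query complexity of exact Gaussian tilting," arXiv:2612.35381, App. Q, 2026.
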